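# The Convergence Time of the Factorized Distribution Algorithm on Separable Functions with Bounded Blocks

Claude

*Autonomous unpublished manuscript*

Mühlenbein and Mahnig conjectured that the Factorized Distribution Algorithm (FDA) with truncation selection converges on $n$ bits in a number of generations proportional to $\sqrt n/I$, where $I$ is the selection intensity. We prove matching lower and upper bounds for every separable function with blocks of bounded size, for a uniform start and a fixed truncation threshold. The time is $\Theta(\sum_j\sqrt{n_j})$, where $n_j$ counts the fitness losses of single blocks that lie between $2^j$ and $2^{j+1}$. This holds for an infinite population, and with high probability for populations of size at least $Cn^2\log n$. Sharper results are obtained for an infinite population. If the losses have bounded ratios, the time is asymptotically the thermodynamic length of the function divided by $I$. For a repeated block with a unique optimum we determine all values that the constant in the $\sqrt n$ law can take. Finally, with single-bit factors no fitness function gives convergence to a point faster than the *OneMax* estimate minus $O(\log n)$.

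Keywords: factorized distribution, truncation selection, convergence time, lower bounds, multiple alleles, thermodynamic length

## 1. Introduction

FDA samples a population from a factorized distribution, keeps the best fraction $\tau$, and estimates the factors again from the selected points. For a separable function

$$f(\mathbf x)=\sum_{i=1}^{l} f_i(x_i) \tag{1}$$

the factors belong to disjoint blocks of bits. Mühlenbein and Mahnig (1999a) treat each block as a metavariable $x_i$ with multiple alleles. This turns FDA into the Univariate Marginal Distribution Algorithm (UMDA). For $n$ bits and a uniform start they estimate the number of generations until convergence by the *OneMax* formula

$$GEN_e\approx\frac{\pi}{2}\,\frac{\sqrt n}{I}, \tag{2}$$

their Equation 59. They conjecture that the proportionality to $\sqrt n$ and to $1/I$ carries over to FDA. Their simulations agree well with Equation 2 for quite different functions. This leads to our question: *Which property of a separable function determines its convergence time, and how far can that time be from Equation 2?*

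Some individual functions are understood. The function $Int=\sum 2^{i-1}x_i$, also called *BinVal*, needs a linear number of generations (Thierens et al., 1998; Mühlenbein and Mahnig, 1999b). So the $\sqrt n$ law cannot hold without a restriction on the weights. Droste (2006) proved a corresponding separation for the compact genetic algorithm. Rigorous upper bounds for UMDA on *OneMax* are due to Witt (2019) and Dang et al. (2019), and the latter also treat *BinVal*. Zhang (2004) proved global convergence of FDA with truncation selection for a class of decomposable functions. Krejca and Witt (2020) survey the area. We know of no earlier result that gives the order of the convergence time for each linear function.

We give it for each function of the form (1) with a bounded number of alleles per block. The answer is the *thermodynamic length* $\mathcal L(f)$ of the curve of Boltzmann distributions (Salamon and Berry, 1983; Crooks, 2007).

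The idea that truncation selection resembles an annealing schedule with steps inversely proportional to the standard deviation is due to Mühlenbein and Mahnig (1999b) and Mahnig and Mühlenbein (2001). It suggests the formula $\mathcal L(f)/I$. The resemblance rests on a normal approximation, which fails when a few blocks dominate the fitness. Our bounds on the order of the convergence time use no such approximation.

Section 2 contains the definitions. Sections 3 and 4 bound the progress of one generation from both sides. Section 5 derives the convergence time for infinite and for large finite populations. The next two sections assume an infinite population: Section 6 finds the exact constant when the losses have bounded ratios, and Section 7 identifies the fastest and the slowest functions. Section 8 compares the theory with the published simulations.

## 2. Costs, Scales and Thermodynamic Length

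Let $f$ be a non-constant function of the form (1), and let each $x_i$ have at most $M$ alleles. The numbers $M\ge2$ and $\tau\in(0,1)$ are fixed. Unspecified constants may depend on them, but not on $f$ or $l$. We write

$$C_i=\max f_i-f_i(x_i),\qquad X=\sum_i C_i$$

for the *cost* (fitness loss) of block $i$ and the total cost. The optima are the points with $X=0$.

**Definition 1.** *A **level** is a pair $(i,c)$, where $c$ is a positive value of $C_i$. Its **scale** is the integer $j$ with $2^j\le c<2^{j+1}$. Let $n_j$ be the number of levels of scale $j$. We set*

$$S(f)=\sum_j\sqrt{n_j},\qquad \mathcal L(f)=\int_0^\infty\sqrt{\operatorname{Var}_\beta X}\;d\beta, \tag{3}$$

*where $\operatorname{Var}_\beta$ refers to the Boltzmann distribution $\pi_\beta\propto e^{-\beta X}$.*

For a linear function of bits, $n_j$ is the number of weights with absolute value in $[2^j,2^{j+1})$. In general $1\le S(f)\le Ml$.

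**Lemma 1.** $\;S(f)/(2eM)\le\mathcal L(f)\le4\sqrt M\,S(f)$.

**Proof:** For every distribution, the Cauchy–Schwarz inequality gives

$$\operatorname{Var}Z\ge P(Z=0)\,EZ^2. \tag{4}$$

The partition function of a block lies in $[1,M]$. With $V=\sum_{(i,c)}c^2e^{-\beta c}$, summed over all levels, we get $V/M^2\le\operatorname{Var}_\beta X\le MV$. Now $\sqrt V\le\sum_j\sqrt{n_j}\,2^{j+1}e^{-\beta2^{j-1}}$, and integration gives the upper bound. On each of the intervals $2^{-j-1}<\beta\le2^{-j}$ we have $\sqrt V\ge\sqrt{n_j}\,2^j/e$. This gives the lower bound. □

A *model* is a product distribution $p=\prod p_i$. Truncation selection keeps a point with probability $w(X)$. Here $w$ equals $1$ below a threshold $\theta$, equals $0$ above it, and takes a value in $[0,1]$ at $\theta$, such that $Ew(X)=\tau$.

**Definition 2.** *FDA with an **infinite population** starts from the uniform model and replaces $p$ by*

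$$p_i'(a)=p_i(a)\,E[w(X)\mid x_i=a]/\tau. \tag{5}$$

*FDA with **population size** $N$ has the same start. It draws $N$ independent points from $p$ and selects the best $\tau N$, breaking ties at random. The allele frequencies of the selected points form the next model. In both cases $GEN_e$ is the first generation whose model satisfies $P(X=0)=1$.*

We take $\tau N$ to be an integer and use neither margins nor elitism. The selection intensity is $I=e^{-z^2/2}/(\tau\sqrt{2\pi})$, where $z$ is the $\tau$-quantile of the standard normal distribution.

A prime on $P$, $E$ or a function of the model refers to the model (5). For every additive trait $Y=\sum Y_i(x_i)$ the response is

$$E'Y-EY=\operatorname{Cov}(w(X),Y)/\tau. \tag{6}$$

Since $E[w(X)\mid C_i=c]$ is non-increasing in $c$, we also have

$$P'(C_i\ge c)\le P(C_i\ge c). \tag{7}$$

Put $\alpha=1/(2M)$. We call a model *safe* if $P(C_i=0)\ge\alpha$ for all $i$. By (7), every model of the infinite population is safe.

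## 3. The Least Progress of a Generation

We measure the distance to convergence by

$$\Psi=\sum_j\left(\sqrt{1+Q_j}-1\right),\qquad Q_j=\sum_{(i,c)\text{ of scale }j}P(C_i\ge c).$$

Clearly $0\le\Psi\le\sum_j\sqrt{Q_j}\le S(f)$. Let $\kappa=\min(\tau,1-\tau)$ and $\eta=\kappa\alpha/4$.

**Lemma 2.** *If the model is safe and $P(X>0)\ge\eta$, then $\Psi-\Psi'\ge\eta^2/9$.*

**Proof:** We clip the costs at a value $s>0$:

$$Y_i=\min(1,C_i/s),\qquad Y=\sum_iY_i.$$

The sum $\sum EY_i^2$ is continuous in $s$ and tends to $0$ as $s\to\infty$. For small $s$ it equals $\sum P(C_i>0)\ge\eta$. Choose $s$ with $\sum EY_i^2=\eta$. By (4), the variance $v$ of $Y$ lies in $[\alpha\eta,\eta]$.

*Step 1: selection on the clipped cost.* We have $sY\le X$, with equality unless some $C_i>s$. Moreover $\sum P(C_i>s)\le\eta$. So $\tilde w=w(sY)$ satisfies $\tilde w\ge w(X)$, and its mean $\tilde\tau$ lies in $[\tau,\tau+\eta]$. Therefore

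$$-\operatorname{Cov}(\tilde w,Y)=E[(\tilde\tau-\tilde w)(Y-\theta/s)]\ge\tfrac{\kappa}{2}\,E|Y-\theta/s|\ge\tfrac{\kappa}{4}\,E|D|,$$

where $D$ is the difference of two independent copies of $Y$. It is a sum of independent symmetric terms bounded by $1$. Hence $ED^2=2v$ and $ED^4\le2v+12v^2\le8v$. Hölder's inequality $(ED^2)^3\le(E|D|)^2ED^4$ gives $E|D|\ge v$. Thus

$$-\operatorname{Cov}(\tilde w,Y)\ge\kappa\alpha\eta/4=\eta^2.$$

*Step 2: selection on the true cost.* Let $Z_i=\sum_{k\ne i}(EY_k-Y_k)$. If $C_i>s$, then $Y_i=1$, while $EY_i\le\sqrt\eta\le1/2$. In that case $EY-Y\le Z_i-1/2\le Z_i^2/2$. As $Z_i$ is independent of $C_i$,

$$\operatorname{Cov}(w(X),Y)-\operatorname{Cov}(\tilde w,Y)=E[(\tilde w-w(X))(EY-Y)]\le\sum_iP(C_i>s)\,\frac{EZ_i^2}{2}\le\frac{\eta^2}{2}.$$

With (6) we obtain $EY-E'Y\ge\eta^2/2$.

*Step 3: the change of $\Psi$.* Let $\mu_j=\min(1,2^j/s)$. Write $Y_i=\sum_c b_{i,c}\mathbf 1\{C_i\ge c\}$, summed over the levels of block $i$. For a level of scale $j$ we have $0\le b_{i,c}\le2\mu_j$ and $\mu_j^2P(C_i\ge c)\le EY_i^2$.

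The second inequality gives $\mu_j^2Q_j\le M\eta\le1/16$, so $\mu_j\sqrt{1+Q_j}\le9/8$. The first one and (7) give

$$EY-E'Y\le2\sum_j\mu_j(Q_j-Q_j')\le4\sum_j\mu_j\sqrt{1+Q_j}\left(\sqrt{1+Q_j}-\sqrt{1+Q_j'}\right)\le\tfrac92(\Psi-\Psi').$$

Together with Step 2 this proves the lemma. □

If $P(X>0)<\eta$, then only optimal points are selected. So from any safe model the infinite population converges within

$$1+9\Psi/\eta^2 \tag{8}$$

generations.

## 4. The Greatest Progress of a Generation

For the lower bound we must show that selection cannot work on many scales at once. This is false for $\Psi$, because many scales may contribute equally to the variance. We therefore first thin out the scales. Put $\lambda=40/\alpha^2$ and $d=\lceil2\log_2\lambda\rceil$.

**Lemma 3.** *One can mark at most one level in each block and choose a set $J$ of scales with the following properties. Let $m_j$ be the number of marked levels of scale $j$, and let $\sigma_j=2^j\sqrt{m_j}$. Then $m_j\ge1$ for $j\in J$, and*

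$$\sigma_j\ge\lambda\sigma_k\quad(j,k\in J,\ j>k),\qquad\sum_{j\in J}\sqrt{m_j}\ge\frac{S(f)}{6dM}.$$

**Proof:** In each non-constant block mark one level uniformly at random. Since $m_j\le n_j$, we have $E\sqrt{m_j}\ge Em_j/\sqrt{n_j}\ge\sqrt{n_j}/M$. Fix a marking with $\sum\sqrt{m_j}\ge S(f)/M$.

Call $j$ *dominant* if $\sqrt{m_j}\ge2^{-|j-k|/2}\sqrt{m_k}$ for all $k$. Given $k$, choose $j$ to maximize $2^{-|j-k|/2}\sqrt{m_j}$. This $j$ is dominant by the triangle inequality, and $\sqrt{m_k}\le2^{-|j-k|/2}\sqrt{m_j}$. As $\sum_{u\in\mathbb Z}2^{-|u|/2}<6$, the dominant scales carry at least a sixth of $\sum\sqrt{m_j}$.

Let $J$ consist of the dominant scales in the residue class modulo $d$ that carries the largest part. For $j>k$ in $J$ we get $\sigma_j/\sigma_k\ge2^{(j-k)/2}\ge\lambda$. □

For $j\in J$ let $B_j$ be the set of blocks whose marked level $(i,c_i)$ has scale $j$. These sets are disjoint. Define

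$$q_i=P(C_i=c_i),\qquad U_j=\sum_{i\in B_j}q_i,\qquad\Phi=\sum_{j\in J}\frac{(U_j-\alpha m_j)_+}{\sqrt{m_j}}.$$

At convergence $\Phi=0$. The uniform model has $q_i\ge2\alpha$, and so

$$\Phi\ge\frac{\alpha\,S(f)}{6dM}\quad\text{at the start.} \tag{9}$$

**Lemma 4.** *For every safe model, $\Phi-\Phi'\le300/(\alpha^5\tau)$.*

**Proof:** Call $j\in J$ *active* if $U_j\ge\alpha m_j$. Only the terms of active scales can decrease.

*Step 1: fair coins.* For $i\in B_j$ the values $0$ and $c_i$ of $C_i$ both have probability at least $\alpha q_i$. So $C_i$ can be generated as follows. Draw $\xi_i\in\{0,1\}$ with mean $2\alpha q_i$, and an independent fair sign $\varepsilon_i$. If $\xi_i=1$, put $C_i=(1+\varepsilon_i)c_i/2$. Otherwise draw $C_i$ from the remaining distribution, independently of $\varepsilon_i$. Let

$$\Sigma_j=\sum_{i\in B_j}\xi_i\varepsilon_i,\qquad A_j=\tfrac12\sum_{i\in B_j}\xi_i\varepsilon_ic_i.$$

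Then $E\Sigma_j^2\le m_j$, $EA_j^2\le\sigma_j^2$ and $EA_j^4\le3\sigma_j^4$.

Write $w_i(c)=Ew(X-C_i+c)$. Since $w_i(0)\ge\tau$,

$$-E[w(X)\xi_i\varepsilon_i]=\alpha q_i\big(w_i(0)-w_i(c_i)\big)\ge\alpha q_i\big(\tau-w_i(c_i)\big)=\alpha\tau(q_i-q_i').$$

Summing over $B_j$ gives

$$U_j-U_j'\le-E[w(X)\Sigma_j]/(\alpha\tau). \tag{10}$$

*Step 2: the higher scales spread the cost.* Fix $j\in J$. Suppose that exactly $r$ active scales are larger than $j$, and let $\Gamma$ be the total cost of the blocks in their sets $B_k$. We claim that every closed interval $K$ of length $\sigma_j$ satisfies

$$P(\Gamma\in K)\le\rho^r,\qquad\rho=1-\alpha^4/200. \tag{11}$$

The argument uses a geometrically decreasing sequence of coins, a device from the study of threshold functions (Diakonikolas et al., 2010).

An active scale $k$ has $EA_k^2\ge\alpha^2\sigma_k^2/2$. Call it *good* if $\alpha\sigma_k/2\le|A_k|\le5\sigma_k/\alpha$. By the inequalities of Paley–Zygmund and Markov, this has probability at least $\alpha^4/48-3\alpha^4/625\ge\alpha^4/100$. These events are independent for different $k$.

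Condition on all $\xi_i$, on the costs with $\xi_i=0$, on all $|A_k|$, and on those $A_k$ that are not good. Then $\Gamma$ is a constant plus $\sum\pm|A_k|$, summed over the good scales, with independent fair signs. Take two sign patterns, and let $k$ be the largest scale at which they differ. By Lemma 3 their sums differ by at least

$$\alpha\sigma_k-\frac{10\,\sigma_k}{\alpha(\lambda-1)}\ge\frac{\alpha\sigma_k}{2}>\sigma_j.$$

So at most one pattern puts $\Gamma$ into $K$. If $G$ is the number of good scales, then $P(\Gamma\in K)\le E2^{-G}\le\rho^r$. This proves (11).

*Step 3: the loss at scale $j$.* The variable $X_0=X-A_j$ does not depend on the signs in $B_j$. Reversing all these signs shows that

$$-E[w(X)\Sigma_j]=\tfrac12E\big[\Sigma_j\big(w(X_0-A_j)-w(X_0+A_j)\big)\big]\le\tfrac12E\big[|\Sigma_j|\,\mathbf 1\{|X_0-\theta|\le|A_j|\}\big].$$

Condition on the variables of all blocks that do not occur in $\Gamma$. The last event then confines $\Gamma$ to an interval of length $2|A_j|$. It is covered by at most $1+2|A_j|/\sigma_j$ intervals of length $\sigma_j$. By (11) and Cauchy–Schwarz,

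$$-E[w(X)\Sigma_j]\le\tfrac12\rho^rE\big[|\Sigma_j|(1+2|A_j|/\sigma_j)\big]\le\tfrac32\rho^r\sqrt{m_j}.$$

Different active scales have different values of $r$. With (10) we conclude

$$\Phi-\Phi'\le\frac{3}{2\alpha\tau}\sum_{r\ge0}\rho^r=\frac{300}{\alpha^5\tau}.\qquad\square$$

## 5. The Convergence Time of a Separable Function

**Theorem 1.** *There are positive constants $c,C$, depending only on $M$ and $\tau$, such that the following holds for every non-constant separable function with at most $M$ alleles per block. With an infinite population,*

$$c\,S(f)\le GEN_e\le C\,S(f). \tag{12}$$

*If $l\ge2$ and the population size is $N\ge Cl^2\ln l$, then (12) holds with probability at least $1-1/l$. The same statements hold with $\mathcal L(f)$ in place of $S(f)$.*

**Proof:** For the infinite population the upper bound is (8), and the lower bound follows from (9) and Lemma 4. The last sentence follows from Lemma 1.

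Now let $N$ be finite. Using the random tie-breaking, assign to each sampled point its quantile $V$ in the current cost distribution. Then $V$ is uniform on $(0,1)$, and $P(V\le\tau\mid\mathbf x)=w(X)$. The selected points are those with the $\tau N$ smallest values of $V$. So one of the selected set and the set $\{V\le\tau\}$ contains the other.

Apply Hoeffding's inequality with deviation $\tau\delta/2$ to the events $\{V\le\tau\}$ and $\{V\le\tau,\ x_i=a\}$. Except with probability $2(Ml+1)e^{-\tau^2\delta^2N/2}$, every new allele frequency is then within $\delta$ of its value in (5). In that case $\Psi$ and $\Phi$ are within $M^2l\delta$ of $\Psi'$ and $\Phi'$. Also, no $P(C_i=0)$ falls by more than $M\delta$.

Let $T=\lfloor18S(f)/\eta^2\rfloor+2$, which is $O(l)$. Choose $\delta$ as a small constant divided by $l$, such that $M^2l\delta\le\eta^2/18$ and $TM\delta\le\alpha$. Suppose that no exception occurs in the first $T$ generations. Then all their models are safe.

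In each of these generations $\Phi$ falls by at most $1+300/(\alpha^5\tau)$. In each of them with $P(X>0)\ge\eta$, the value of $\Psi$ falls by at least $\eta^2/18$. So a model with $P(X>0)<\eta\le(1-\tau)/2$ is reached by generation $T-1$. Except with probability $e^{-(1-\tau)^2N/2}$, its sample contains $\tau N$ optimal points, and the next model has converged.

This gives both bounds. For large $C$ the exceptional probabilities sum to at most $1/l$. □

Thus, for bounded blocks, the $\sqrt n$ law holds exactly for those families of separable functions that have $S(f)=\Theta(\sqrt n)$.

**Example 1:** The linear functions with weights $1$, with weights $i$, or with weights $1/i$, for $i=1,\dots,n$, all have $S(f)=\Theta(\sqrt n)$. Widely differing weights are therefore compatible with the law.

**Example 2:** Divide $n$ bits into $u$ groups of nearly equal size, with weights $1,2,4,\dots,2^{u-1}$. Then $S(f)=\Theta(\sqrt{nu})$. So every order between $\sqrt n$ and $n$ occurs.

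**Corollary 1:** *Among separable functions with $l$ blocks, at most $M$ alleles per block and integer costs at most $H\ge2$, the largest convergence time of the infinite population is*

$$\Theta\Big(\sqrt{l\,\min(l,\log H)}\Big).$$

*This order is attained by a linear function of bits.*

**Proof:** At most $\min(Ml,\,1+\log_2H)$ scales are occupied, and $\sum n_j\le Ml$. Cauchy–Schwarz gives the upper bound. For the lower bound use Example 2 with $u=\min(l,\,1+\lfloor\log_2H\rfloor)$. □

In particular, the conjecture fails already for linear functions with integer weights at most $n$. For polynomially bounded integer weights the worst case is $\Theta(\sqrt{n\log n})$. Square-root bounds of a similar form are known for the length of adaptive cooling schedules (Štefankovič et al., 2009).

## 6. The Exact Constant

From here on the population is infinite. When the costs have bounded ratios, both conjectured proportionalities are true, and the constant can be computed.

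**Theorem 2.** *Fix $H\ge1$. Let $f$ have $l$ non-constant blocks, with all positive costs in $[1,H]$. Then, uniformly in $f$ as $l\to\infty$,*

$$GEN_e=\frac{\mathcal L(f)}{I}+o(\sqrt l). \tag{13}$$

**Proof:** For a model $p$ let $\bar\sigma^2=\operatorname{Var}(X)/l$. Define a vector field and a norm by

$$F_{i,a}(p)=-p_i(a)\,\frac{C_i(a)-EC_i}{\bar\sigma},\qquad\|y\|=\frac1l\sum_{i,a}|y_i(a)|.$$

Fix $\epsilon>0$. The function $\bar\sigma^2$ is Lipschitz in this norm. On the set of models with $\bar\sigma\ge\epsilon$, the field $F$ is bounded and Lipschitz. All these constants are independent of $l$.

We claim that, uniformly on this set and for all additive $Y$ with $|Y_i|\le1$,

$$E'Y-EY=-I\,\frac{\operatorname{Cov}(X,Y)}{\sqrt{\operatorname{Var}X}}+o(\sqrt l). \tag{14}$$

Suppose not. Take a sequence of counterexamples along which the covariance matrix of

$$\hat X=(X-EX)/\sqrt{\operatorname{Var}X},\qquad\hat Y=(Y-EY)/\sqrt l$$

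converges. By Lindeberg's theorem, $(\hat X,\hat Y)$ tends in law to a Gaussian pair $(G_1,G_2)$ with $G_1$ standard. The standardized threshold tends to $z$, and $\hat Y$ is uniformly integrable. Hence

$$E[w(X)\hat Y]\to E[\mathbf 1\{G_1<z\}\,G_2]=-\tau I\operatorname{Cov}(G_1,G_2).$$

By (6) this is a contradiction, and (14) follows.

Put $h=I/\sqrt l$. Choosing the $Y_i(a)$ as the signs of the coordinates of $p'-p-hF(p)$ turns (14) into

$$\|p'-p-hF(p)\|=o(h). \tag{15}$$

So FDA is a perturbed Euler scheme for $dp/ds=F(p)$. The solution from the uniform model is $\pi_\beta$, with $ds=\bar\sigma\,d\beta$. Its total duration is $\mathcal L(f)/\sqrt l$. Along it,

$$e^{-\beta H}/M^2\le\bar\sigma^2\le H^2Me^{-\beta}. \tag{16}$$

Fix $b>0$, and let $s_b$ be the value of $s$ at $\beta=b$. By (16),

$$s_b\le2H\sqrt M,\qquad 0\le\mathcal L(f)/\sqrt l-s_b\le2H\sqrt M\,e^{-b/2}.$$

Take $\epsilon=e^{-bH/2}/(2M)$. Let $e_t$ be the distance between generation $t$ and the solution at $s=th$. As long as $e_t$ is small and $(t+1)h\le s_b$, Equation 15 gives $e_{t+1}\le(1+O(h))e_t+o(h)$. By induction, generation $t_b=\lfloor s_b/h\rfloor$ is at distance $o(1)$ from $\pi_b$.

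This model has not converged, so $GEN_e>t_b$. It also satisfies $\sum_iP(C_i>0)\le(Me^{-b}+o(1))\,l$. At most $1+\log_2H$ scales are occupied, so

$$\Psi\le\sum_j\sqrt{Q_j}\le C_H\big(e^{-b/2}+o(1)\big)\sqrt l,$$

where $C_H$ does not depend on $b$. By (8), the remaining number of generations obeys a bound of the same form. Now let first $l$ and then $b$ tend to infinity. □

Multiplying $f$ by a positive constant changes neither $GEN_e$ nor $\mathcal L(f)$. Variances of independent blocks add. This gives the following case.

**Corollary 2:** *For $l$ copies of a fixed non-constant block function $g$,*

$$GEN_e=(1+o(1))\,\mathcal L(g)\,\frac{\sqrt l}{I}.$$

A single bit has $\mathcal L=\pi/2$, so for *OneMax* we recover Equation 2.

## 7. The Fastest and the Slowest Functions

We first determine the possible constants in Corollary 2. Put

$$\ell_M=2\arccos\frac1{\sqrt M},\qquad L_M=2\sum_{j=2}^M\arcsin\frac1{\sqrt j}=4\sqrt M+O(1).$$

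**Theorem 3.** *Let $M\ge3$. As $g$ runs over the functions on $M$ alleles with a unique optimum, $\mathcal L(g)$ takes exactly the values in $[\ell_M,L_M)$. The value $\ell_M$ is taken if and only if all non-optimal alleles have the same fitness.*

**Proof:** Number the alleles so that their costs are $0=c_1<c_2\le\dots\le c_M$. The point $y=(\sqrt{\pi_\beta(a)})_a$ moves on the unit sphere with speed $\frac12\sqrt{\operatorname{Var}_\beta X}$. So $\mathcal L(g)$ is twice the length of a curve from $(1,\dots,1)/\sqrt M$ to $(1,0,\dots,0)$.

This length is at least $\arccos M^{-1/2}$. Equality holds only for the great-circle arc, on which $y_2=\dots=y_M$. This means $c_2=\dots=c_M$, and such costs do give the arc.

For the upper bound use spherical coordinates $\omega_2,\dots,\omega_M$, defined by

$$\sin^2\omega_j=\frac{y_j^2}{y_1^2+\dots+y_j^2}=\Big(\sum_{a\le j}e^{\beta(c_j-c_a)}\Big)^{-1}.$$

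Each $\omega_j$ decreases strictly from $\arcsin j^{-1/2}$ to $0$. The speed satisfies

$$|\dot y|^2=\sum_{j\ge2}(y_1^2+\dots+y_j^2)\,\dot\omega_j^2<\Big(\sum_{j\ge2}|\dot\omega_j|\Big)^2.$$

Integration gives $\mathcal L(g)<L_M$.

Next take $c_a=K^a$ for $a\ge2$, and let $K\to\infty$. At $\beta=K^{-j-1/2}$ the distribution $\pi_\beta$ tends to the uniform distribution on $\{1,\dots,j\}$. The spherical distance between the limit points for $j$ and $j-1$ is $\arcsin j^{-1/2}$. Hence $\mathcal L(g)\to L_M$.

Finally, by dominated convergence $\mathcal L$ is continuous on the connected set of positive cost vectors. So all intermediate values occur. □

For a repeated block of $k$ bits, the limiting ratio of $GEN_e$ to Equation 2 is $2\mathcal L(g)/(\pi\sqrt k)$. For large $k$ it ranges from about $2/\sqrt k$ to about $(8/\pi)\,2^{k/2}/\sqrt k$. So even for identical blocks, the constant of Equation 2 can be wrong by a factor exponential in the block size.

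The constant $\ell_M$ cannot be beaten by any fitness function, separable or not. Ollivier et al. (2017) bound the speed of natural-gradient flows in the Fisher metric. The next proof uses the same geometry for the discrete algorithm and obtains the exact constant.

**Theorem 4.** *Let $f$ be an arbitrary function of $l\ge2$ metavariables with $M$ alleles each. Start UMDA with an infinite population and truncation threshold $\tau$ from the uniform model. If generation $T$ is concentrated on one point, then*

$$T\ge\ell_M\frac{\sqrt l}{I}-O(\log l).$$

**Proof:** Let the point be $\mathbf x^*$. In this proof put $q_i=P(x_i\ne x_i^*)$. Initially $q_i=q^*:=1-1/M$.

On $[0,q^*]$ define $\chi(q)=\omega^2$, where $\omega=2\arcsin\sqrt q$. Beyond $q^*$ continue $\chi$ along its tangent. The derivative $\dot\chi=4\omega/\sin\omega$ increases on $[0,q^*]$, so $\chi$ is convex with bounded derivative. Moreover

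$$\dot\chi(q)^2\,q(1-q)\le4\chi(q).$$

This is an equality up to $q^*$, and it persists beyond because $q^*\ge1/2$.

Let $u^2=\sum\chi(q_i)$. Then $u=\ell_M\sqrt l$ at the start and $u=0$ at generation $T$. Put $Y=\sum\dot\chi(q_i)\mathbf 1\{x_i\ne x_i^*\}$. Its standard deviation $\sigma$ is at most $2u$.

The selection probability $w$ satisfies $0\le w\le1$ and $Ew=\tau$. So for every real $a$, convexity gives

$$u^2-u'^2\le EY-E'Y=\frac{E[w\,(EY-Y)]}{\tau}\le a+\frac{E(EY-Y-a)_+}{\tau}.$$

Take $a=-z\sigma$. For a normal variable $Y$ the right side would equal $I\sigma$.

We use the central limit theorem in Wasserstein distance (Chen et al., 2011). It says that replacing a sum of independent variables $Y_i$ by a normal variable with the same mean and variance changes the expectation of a 1-Lipschitz function by $O(\sum E|Y_i-EY_i|^3/\sigma^2)$. Our summands are bounded, so this error is $O(1)$. Therefore

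$$u^2-u'^2\le2Iu+O(1).$$

For $u$ above a constant this gives $u'\ge u-I-O(1/u)$. Crossing an interval $[v/2,v]$ thus takes at least $v/(2I)-O(1)$ generations. Summing over $O(\log l)$ successive halvings proves the theorem. □

For $M=2$ the leading term is Equation 2. By Corollary 2, *OneMax* is therefore asymptotically a fastest function with a unique optimum for single-bit UMDA.

At the other extreme there is a bound without any condition on the blocks.

**Theorem 5.** *For every separable function on $n$ bits, with blocks of any size,*

$$GEN_e\le\lceil n/\log_2(1/\tau)\rceil.$$

*If $1/\tau$ is a power of two, Int attains this bound.*

**Proof:** It suffices to show $P'(X=0)\ge\min(1,P(X=0)/\tau)$. This is clear if $P(X=0)\ge\tau$ or $l=1$.

Otherwise $\theta>0$. Let $\psi_i=w(X-C_i)$, so that $\psi_i\ge w(X)$. If $w(X)>0$, then at least one $\psi_i$ equals $1$. Hence $\prod\psi_i\ge w(X)^{l-1}$.

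The function $\psi_i$ does not depend on $x_i$. For such non-negative functions of independent variables, the inequality of Finner (1992) states that

$$E\prod_i\psi_i^{1/(l-1)}\le\prod_i(E\psi_i)^{1/(l-1)}.$$

So $\prod E\psi_i\ge\tau^{l-1}$. By (5),

$$P'(X=0)=P(X=0)\prod_i\frac{E\psi_i}{\tau}\ge\frac{P(X=0)}{\tau}.$$

On *Int* with $\tau=2^{-j}$, each generation fixes the next $j$ bits and leaves the others uniform (Mühlenbein and Mahnig, 1999b). □

## 8. Comparison with Numerical Results

Table 1 evaluates Theorem 3 for small blocks.

| bits per block | 2 | 3 | 4 |
|---|---|---|---|
| minimum | 0.943 | 0.889 | 0.839 |
| supremum | 1.733 | 2.615 | 3.746 |

Table 1. Limiting ratio of $GEN_e$ to Equation 2 for a repeated block with a unique optimum

Mühlenbein and Mahnig (1999a) simulate three separable functions. $F1$ is *OneMax*, and $F2$ is *OneMax* with its bits grouped in threes. $F3$ has blocks of three bits in which a single allele is rewarded.

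The length $\mathcal L$ does not depend on the grouping. So Theorem 2 gives the same asymptotic time for $F1$ and $F2$, as they observed. The function $F3$ attains the minimum in Theorem 3. By Theorem 4 it is asymptotically a fastest function with a unique optimum for blocks of three bits. Its limiting ratio to $F1$ is $0.889$. Table 2 shows the ratios in their experiments.

| $n$ | 30 | 60 | 90 | 120 | 150 | 180 |
|---|---|---|---|---|---|---|
| $F3/F1$ | 0.886 | 0.900 | 0.902 | 0.908 | 0.881 | 0.924 |

Table 2. Ratios of convergence times, computed from Table 2 of Mühlenbein and Mahnig (1999a)

## 9. Conclusion

For separable functions with bounded blocks, the convergence time of FDA under truncation selection has the order of the thermodynamic length. Equivalently, each dyadic scale of costs contributes the square root of its size. With an infinite population and costs of bounded ratio, replacing $\frac\pi2\sqrt n$ by $\mathcal L(f)$ makes the estimate of Mühlenbein and Mahnig asymptotically exact. For single-bit factors their original estimate is a lower bound, up to $O(\log n)$, for every function with a unique optimum.

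We have not optimized the constants in Theorem 1, which depend polynomially on $M$. Nor do we claim that the population size $l^2\ln l$ is necessary. The exact constant for costs with unbounded ratios remains open. Overlapping factors are not covered, because the proofs use the independence of the blocks.
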